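# Nearly Optimal Finite-State Approximation of Arbitrary Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite automaton used as a filter in front of a parser must accept every sentence of the grammar, and should accept little else. By a theorem of Ullian, no algorithm for building such filters is exact on all grammars that generate regular languages. We show that this obstruction disappears once any positive word error rate is tolerated. Define the error of a filter as the largest number of edits per word needed to turn a string it accepts into a sentence. We give an algorithm that, from any context-free grammar and any $\varepsilon>0$, builds a filter whose error is at most $\varepsilon$ more than that of any finite-state filter, of any size. In particular, its error is at most $\varepsilon$ whenever the language is regular. The filter can be taken to be an unfolded and flattened LR(0) recognizer in the sense of Pereira and Wright. Our bound on its size is computable but very large.

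## 1 Motivation

A speech recognizer often cannot afford to parse every hypothesis it considers. One remedy is to compile its context-free grammar (CFG) into a finite-state acceptor (FSA) and use that as a filter. The filter has to be *sound*: it must not reject any sentence of the grammar.

Pereira and Wright [18] gave a sound method that applies to every CFG, and asked how good such a method can be. Their ideal was an algorithm that is exact whenever the grammar generates a regular language. They observed that a theorem of Ullian [21] rules this out, and they proved exactness for left-linear and right-linear grammars and certain combinations of them. They also noted the lack of a quantitative measure of quality that respects inclusion between approximations, and suggested that other stack congruences might give better accuracy.

We use the measure by which recognizers are usually judged, the word error rate. Every sound filter has a worst-case error rate. Every language therefore has an optimal rate, the infimum over all of its sound finite-state filters. This optimum is zero for regular languages and can be positive for others.

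It is not clear that an algorithm can come close to the optimum. Even when the language is regular, the smallest exact FSA has no computable size bound in terms of the grammar [13]. One might expect that a very large automaton could always turn out to be much better than the one an algorithm has found.

We prove that this cannot happen. For every $\varepsilon>0$, one can compute a sound FSA that no other sound FSA improves on by more than $\varepsilon$. The grammar may be ambiguous and self-embedding, and its language need not be regular. Ullian's theorem says that $\varepsilon$ cannot be replaced by zero.

## 2 The Approximation Method

### 2.1 The Error of an Approximation

We write $\lambda$ for the empty string. Let $\mathrm{ed}(x,y)$ be the least number of insertions, deletions and substitutions of terminals that turn $x$ into $y$, and let $\mathrm{ed}(x,L)=\min_{y\in L}\mathrm{ed}(x,y)$. For languages $R$ and $L\neq\emptyset$, define
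$$\mathrm{err}(R,L)=\inf\{\gamma\ge 0:\ \mathrm{ed}(w,L)\le\gamma|w|\text{ for all }w\in R\}.$$
This quantity is monotone in $R$, and it vanishes exactly when $R\subseteq L$.

It costs nothing to distinguish the language $K$ that the filter must accept from the language $L$ against which errors are counted. We put
$$\mathrm{opt}(K,L)=\inf\{\mathrm{err}(R,L):\ R\text{ regular},\ K\subseteq R\},\qquad \mathrm{opt}(L)=\mathrm{opt}(L,L).$$

For example, let $L=\{a^nb^n:n\ge0\}$. A sound FSA with $q$ states accepts, for every $n$, some string $a^ny$ with $|y|<q$. Its error is therefore at least $1/2$. Removing the short non-sentences from $a^*b^*$ brings the error arbitrarily close to $1/2$, so $\mathrm{opt}(L)=1/2$. The language $\{a^ib^j:i\ne j\}$ is not regular either, but its optimum is $0$.

### 2.2 The Basic Algorithm

We assume that all rules have the form $A\to BC$, $A\to\sigma$ or $A\to\lambda$, with $\sigma$ a terminal. Every CFG can be effectively put in this form. Throughout, $K=L(G')$ and $L=L(G)$ are nonempty languages over $\Sigma$. The integer $m$ bounds $|\Sigma|$ and the number of nonterminals of each grammar.

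The *$k$-block closure* $K_k$ of $K$ consists of all strings $x_1\cdots x_p\,x'$, with $p\ge0$, such that

- $|x_1|=\dots=|x_p|=k$ and $|x'|<k$, and
- some string of $K$ has the form $y_0x_1y_1\cdots x_py_p$.

It is a regular superset of $K$ (Section 3.1). Given a rational $\varepsilon>0$, the algorithm does the following.

1. Compute the block length $k=k(m,\varepsilon/2)$ of Proposition 2 below.
2. Build an FSA for $K_k$.
3. Remove the finitely many strings of length less than $2k/\varepsilon$ that are not in $K$.

Call the resulting regular language $R_\varepsilon$. Our main result is the following.

**Proposition 1.** *For all CFGs $G'$, $G$ and every rational $\varepsilon>0$, the language $R_\varepsilon$ contains $K$, and*
$$\mathrm{err}(R_\varepsilon,L)\le\mathrm{opt}(K,L)+\varepsilon .$$

It rests on the fact that one block length is enough to compete with all automata.

**Proposition 2.** *There is a computable function $k(m,\varepsilon)$ with the following property. If $k=k(m,\varepsilon)$ and $R$ is any regular language containing $K$, then every nonempty $w\in K_k$ satisfies*
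$$\mathrm{ed}(w,L)\le(\mathrm{err}(R,L)+\varepsilon)\,|w|+k .$$

To deduce Proposition 1, fix a regular $R\supseteq K$ with finite error. Strings of $R_\varepsilon$ shorter than $2k/\varepsilon$ lie in $K$, hence in $R$. For the other strings $w$ we have $k\le\varepsilon|w|/2$, and Proposition 2 applies with $\varepsilon/2$.

To prove Proposition 2 we take a string $w\in K_k$ and enlarge it by random resampling. The enlarged string can be made as long as we like. We show that it is close to $R$, and that its distance per word from $L$ is nearly as large as that of $w$. Thus any large error made by $K_k$ is also made by every sound FSA.

## 3 Formal Properties

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are computable from $m$ alone. Let $\eta$ be a power of $1/2$ that is sufficiently small in terms of $m$ and $\varepsilon$. Put
$$\rho=4^{-1/\eta^2},\qquad h=(\eta\rho)^{-2},\qquad g=h^5,\qquad M=g^4,\qquad \zeta=g^{-6}.$$
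These are all integer powers of two, and $\rho\le\eta^2$. We may assume $g\ge 2^m$, so that $L$ has a string of length at most $g$. A *factor* is a contiguous substring.

### 3.1 Soundness

We use the theorem of van Leeuwen [23] (see also [6]): from a CFG one can compute an FSA for the set of all subsequences of its sentences.

Regard $\Sigma^k$ as an alphabet. The set of sequences $(x_1,\dots,x_p)$ allowed in the definition of $K_k$ is the image of $K$ under a finite-state transducer, so it is effectively context-free. It is closed under taking subsequences, so it is effectively regular. Hence we can compute an FSA for $K_k$. Taking $y_0=\dots=y_{p-1}=\lambda$ and $y_p=x'$ shows that $K\subseteq K_k$, and step 3 removes no string of $K$.

### 3.2 Loops and Plans

A *loop* at a nonterminal $A$ is a pair $(u,v)$ of terminal strings with $A\Rightarrow^* uAv$. We allow $(\lambda,\lambda)$, and we call $u$ and $v$ the *halves* of the loop.

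Suppose a node $\nu$ of a derivation tree has a proper descendant $\nu'$ with the same label. The subtree at $\nu$, minus the subtree at $\nu'$, is a *context*. Its *top* is $\nu$ and its *spine* is the path from $\nu$ to $\nu'$. Excising a context leaves a derivation tree.

**Proposition 3.** *Take a derivation tree in a grammar with at most $m$ nonterminals and right-hand sides of length at most two. Mark $q$ nodes, including all nonterminal leaves. Then one can excise $O(q+1)$ disjoint contexts, containing no marked node, so that $O(q+1)$ nodes remain.*

**Proof.** Excise contexts without marked nodes for as long as possible. Consider a context of the current tree, together with the material excised earlier directly above its nodes and directly above its lower end. This is a context of the original tree. So at the end the excised material forms at most one context above each remaining node.

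In the final tree, consider the union of the paths from the root to the marked nodes. It has $O(q+1)$ nodes that are marked, branching or the root. No label repeats strictly between two consecutive such nodes. No label repeats on a path inside an unmarked subtree either, so such a subtree has at most $2^{m+1}$ nodes. $\square$

A *cost function* is a function $c:\Sigma^*\times\Sigma^*\to\mathbb N$ such that $c(\lambda,\lambda)=0$ and
$$|c(x,y)-c(x',y')|\le \mathrm{ed}(x,x')+\mathrm{ed}(y,y'),\qquad c(xx',y'y)\le c(x,y)+c(x',y').$$
We use a family $\mathcal C$ of at most $3m$ cost functions.

- For each nonterminal $A$ of $G$, let $c_A(x,y)$ be the minimum of $\mathrm{ed}(x,u)+\mathrm{ed}(y,v)$ over the loops $(u,v)$ at $A$.
- For each nonterminal of $G'$, the left halves of its loops form a submonoid of $\Sigma^*$, and so do the right halves. For each such submonoid $H$, let $c_H(x,y)=\mathrm{ed}(x,H)$.

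A *plan* is a derivation tree of $G$ in which we also allow steps $A\to xAy$, for arbitrary $x,y\in\Sigma^*$. Such a step is a *site*, with *strings* $x,y$ and cost $c_A(x,y)$. We regard a site as a unary node that carries its strings as a decoration. The cost of a plan is the total cost of its sites. Its size is its number of nodes.

A plan is *closed* if it has no nonterminal leaf. It then *spells* the concatenation, from left to right, of the strings of its sites. Terminals produced by ordinary rules of $G$ are ignored. An *$A$-plan* has root $A$ and exactly one nonterminal leaf, also labeled $A$. It spells a pair of strings, one on each side of that leaf.

**Proposition 4.**

*(a) Suppose a plan has cost $C$ and size $n$. If it is closed, has root $B$ and spells $z$, then $z$ is within distance $C+n$ of a terminal string derived from $B$. If it is an $A$-plan spelling $(x,y)$, then $c_A(x,y)\le C+n$.*

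*(b) Given $q$ cut points in a string $z$, there is a closed plan for $z$, rooted at the start symbol, in which no string of a site crosses a cut. It has size $O(q+1)$ and cost at most $\mathrm{ed}(z,L)+O(q+1)$. The same holds for a pair $(x,y)$ and $A$-plans, with $c_A(x,y)$ in place of $\mathrm{ed}(z,L)$.*

**Proof.** For (a), replace each site by a nearest loop. At most $n$ terminals were ignored.

For (b), add error rules in the manner of Aho and Peterson [1]. The rules of $G$ have weight $0$. The rules $A\to\sigma A$ and $A\to A\sigma$ have weight $1$. For each rule $A\to\sigma$ of $G$, we also add rules $A\to\sigma'$ and $A\to\lambda$ of weight $1$. The least weight of a derivation of $z$ is then $\mathrm{ed}(z,L)$, and the least weight of a derivation $A\Rightarrow^*xAy$ is $c_A(x,y)$.

Take a derivation of least weight. Mark the terminal just before each cut, if there is one, and the nonterminal leaf, if there is one. Apply Proposition 3. Replace each excised context by a site carrying its two halves. The cost of that site is at most the weight of the context. Its strings contain no marked terminal, so they cross no cut.

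There remain $O(q+1)$ steps. Give each terminal produced by one of them a site of its own, at cost at most $1$, and restore the original rules of $G$. $\square$

### 3.3 Uniform Windows

We will choose *scales*, all powers of two, with
$$g=s_0<s_1<\dots<s_{M+1}=\ell,\qquad s_{i-1}^3\le\zeta^3s_i. \tag{1}$$
Put $r_i=\zeta s_i$. A *window* is a string $W$ of length $\ell$. We write $W[p,\alpha]$ for the factor of length $\alpha$ that starts at position $p$ when $W$ is read cyclically. A *random factor* of $W$ is one for which $p$ is uniformly distributed.

Fix $W$ and $1\le i\le M+1$. For a string $x$ and a position $p$, consider the empirical distribution of the factors of $x$ of length $s_{i-1}$ that start at $p,\dots,p+r_i-1$. Let $\theta_{W,i}(x,p)$ be its total variation distance from the distribution of a random factor of $W$ of that length.

The window $W$ is *uniform* if, for every $i$, the mean over $p$ of $\theta_{W,i}(W,p)$ is at most $1/g$. Here $W$ is read cyclically.

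**Proposition 5.** *One can compute from $m$ and $\eta$ a power of two $k\ge g$ with the following property. For every string whose length is a positive multiple of $k$, there are scales (1) with $\ell\le k$ such that, when the string is divided into consecutive windows, at most a fraction $8/g$ of them are not uniform.*

**Proof.** Read the string cyclically. For powers of two $s$ and $r$, with $r$ dividing its length, divide it into consecutive *aligned* intervals of length $r$. Each interval determines an empirical distribution of the factors of length $s$ that start in it. Let $E(s,r)\in[0,1]$ be the mean squared Euclidean norm of these distributions.

For $r\le r'$, the difference $E(s,r)-E(s,r')$ is the mean squared Euclidean distance between the distribution of an $r$-interval and that of the $r'$-interval containing it. In particular, $E(s,r)$ is nonincreasing in $r$.

Define $F_0(s)=s$. Given $F_n$, define
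$$R_0=s^3/\zeta,\qquad R_{j+1}=F_n(R_j/\zeta^2),\qquad J=m^s/\zeta^2,\qquad F_{n+1}(s)=R_J.$$
We claim that if $F_n(s)$ divides the length of the string, there are powers of two $s=s_0<\dots<s_n\le F_n(s)$ with $s_{i-1}^3\le\zeta^3s_i$ and
$$E(s_{i-1},\zeta^2s_i)-E(s_{i-1},s_n)\le\zeta^2m^{-s_{i-1}}\qquad(1\le i\le n).$$
The case $n=0$ is trivial. For $n+1$, choose $j<J$ with $E(s,R_j)-E(s,R_{j+1})\le1/J$. Put $s_1=R_j/\zeta^2$ and apply the claim for $n$, starting at $s_1$. The last scale obtained is at most $R_{j+1}$, so the inequality for $i=1$ holds by monotonicity.

Take $k=F_{M+1}(g)$, with the scales given by the claim, and fix $i$. By the Cauchy–Schwarz inequality, the mean total variation distance between an aligned interval of length $\zeta^2s_i$ and its window is at most $\zeta$. Reading each window cyclically on its own changes each of these two distributions by at most $s_{i-1}/(\zeta^2s_i)\le\zeta$. Any interval of length $r_i$ differs from a union of $1/\zeta$ consecutive aligned intervals in at most a fraction $\zeta$ of its positions.

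By convexity, the mean of $\theta_{W,i}(W,p)$ over all windows and positions is thus at most $4\zeta$. By Markov's inequality, the fraction of windows that are not uniform is at most $4(M+1)\zeta g\le8/g$. $\square$

This number $k$ is our $k(m,\varepsilon)$.

Now fix $w=x_1\cdots x_px'\in K_k$ with $p\ge1$. Apply Proposition 5 to $x_1\cdots x_p$, and let $W_1,\dots,W_P$ be the uniform windows, in order. Then $P\ge1$ and
$$\mathrm{ed}(w,W_1\cdots W_P)\le 8|w|/g+k. \tag{2}$$
Since $\ell$ divides $k$, each window lies inside one block. So *some string of $K$ contains $W_1,\dots,W_P$ as disjoint factors, in this order*. The letters $a,b$ will range over the window names $1,\dots,P$.

Define the *excess* of a string $x$ by
$$\mathrm{ex}_{a,i}(x)=\sum_{0\le p<|x|-2r_i}\theta_{W_a,i}(x,p).$$
Directly from the definition,
$$\mathrm{ex}_{a,i}(x)+\mathrm{ex}_{a,i}(x')\ \le\ \mathrm{ex}_{a,i}(xx')\ \le\ \mathrm{ex}_{a,i}(x)+\mathrm{ex}_{a,i}(x')+2r_i. \tag{3}$$
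By uniformity, $\mathrm{ex}_{a,i}(W_a)\le\ell/g$, and a random factor of $W_a$ of length $\alpha$ has expected excess at most $\alpha/g$.

For $c\in\mathcal C$, define the *mean cost*
$$f_c^{ab}(\alpha,\beta)=\mathbb E\;c\big(W_a[p,\alpha],\,W_b[p',\beta]\big),$$
where $p$ and $p'$ are independent and uniform, even if $a=b$. We write $f_A^{ab}$ when $c=c_A$, and omit indices that are clear.

The function $f$ is $1$-Lipschitz in each argument and is at most $\alpha+\beta$. It is subadditive, because a translate of a uniform position is uniform. It does not depend on $a$ when $\alpha=0$, nor on $b$ when $\beta=0$.

The next proposition shows that two strings of small excess cost little more than the mean, however they are correlated.

**Proposition 6.** *Let $c\in\mathcal C$ and $1\le i\le M+1$. Let $x,y$ be any strings with $|x|=\sum_j\alpha_j$ and $|y|=\sum_j\beta_j$, where the $\alpha_j,\beta_j$ are integers between $0$ and $s_{i-1}$. Then*
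$$c(x,y)\le\sum_jf_c^{ab}(\alpha_j,\beta_j)+\mathrm{ex}_{a,i}(x)+\mathrm{ex}_{b,i}(y)+O\big(\zeta(s_i+|x|+|y|)\big).$$

**Proof.** Extend $x$ and $y$ on the right by $2r_i$ arbitrary terminals. Choose $d,d'$ independently and uniformly in $\{0,\dots,r_i-1\}$. Replace $x$ and $y$ by the factors of the same lengths that start at $d$ and $d'$. This changes the cost by at most $4r_i$.

Cut the first string into pieces of lengths $\alpha_1,\alpha_2,\dots$ from the left. Cut the second into pieces of lengths $\beta_1,\beta_2,\dots$ from the right. The cost is at most the sum of the costs of the corresponding pairs.

Let the $j$th pieces start at $p_j+d$ and $p_j'+d'$. They are independent. Replacing a string of length $\alpha$ by another of that length changes a cost by at most $\alpha$. So the expected cost of the $j$th pair is at most
$$f_c^{ab}(\alpha_j,\beta_j)+\alpha_j\,\theta_{W_a,i}(x,p_j)+\beta_j\,\theta_{W_b,i}(y,p'_j).$$
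Moving a position by at most $s_{i-1}$ changes $\theta$ by at most $s_{i-1}/r_i\le\zeta$. Hence
$$\sum_j\alpha_j\,\theta_{W_a,i}(x,p_j)\le\sum_{0\le p<|x|}\big(\theta_{W_a,i}(x,p)+\zeta\big)\le\mathrm{ex}_{a,i}(x)+2r_i+\zeta|x|,$$
and similarly for $y$. $\square$

### 3.4 Stable Scales

For $c\in\mathcal C$, window names $a',b'$ and integers $0\le u,v\le g$, consider the sequence
$$\varphi_i=\frac1{s_i}\,f_c^{a'b'}\!\Big(\frac{us_i}{g},\frac{vs_i}{g}\Big).$$
It lies in $[0,2]$, and it is nonincreasing by subadditivity. Call $i\in\{1,\dots,M\}$ *stable for $\{a,b\}$* if $\varphi_{i-1}-\varphi_i\le1/g$ for all $c,u,v$ and all $a',b'\in\{a,b\}$.

There are $O(g^2)$ such sequences, and each drops by more than $1/g$ at most $2g$ times. Therefore
$$\text{for every }a,b,\text{ only }O(g^3)=O(M/g)\text{ indices are unstable for }\{a,b\}. \tag{4}$$

A *cell* of $W_a$ at scale $s$ is a cyclic factor of length $s$. For cells $X$ of $W_a$ and $Y$ of $W_b$, let
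$$D(X,Y)=\max\big(f_c^{ab}(|x|,|y|)-c(x,y)\big).$$
The maximum is over $c\in\mathcal C$ and over all factors $x$ of $X$ and $y$ of $Y$, possibly empty. Thus $D\ge0$ is the largest saving over the mean that the two cells offer.

**Proposition 7.** *Let $i$ be stable for $\{a,b\}$ and put $s=s_i$.*

*(a) For $c\in\mathcal C$ and all strings $x,y$ of length at most $s$,*
$$c(x,y)\le f_c^{ab}(|x|,|y|)+\mathrm{ex}_{a,i}(x)+\mathrm{ex}_{b,i}(y)+O(s/g).$$

*(b) Independent random cells $X$ of $W_a$ and $Y$ of $W_b$ at scale $s$ satisfy $\mathbb E\,D(X,Y)=O(s/h)$. In particular, $\Pr[D(X,Y)>\eta s]\le\rho^2$.*

**Proof.** (a) Trim $x$ and $y$ to lengths $us/g$ and $vs/g$, removing fewer than $s/g$ terminals from each. This changes $c$ and $f$ by $O(s/g)$ and does not increase the excess. Apply Proposition 6 with $s_i/s_{i-1}$ equal pieces. The resulting sum of mean costs is $s\varphi_{i-1}\le s\varphi_i+s/g$.

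(b) Fix $c$ and the endpoints of $x$ within $X$ and of $y$ within $Y$. Then $x$ and $y$ are independent random factors, so $c(x,y)-f(|x|,|y|)$ has mean zero. By (a), its positive part has mean $O(s/g)$. Hence so does its absolute value.

Rounding the four endpoints to multiples of $s/h$ changes $c-f$ by $O(s/h)$ and leaves $O(h^4)$ choices. Thus $\mathbb E\,D=O(s/h+h^4s/g)=O(s/h)$. By Markov's inequality, $\Pr[D>\eta s]=O(\eta\rho^2)\le\rho^2$. $\square$

### 3.5 Resampling

Let $T$ be a multiple of $\ell$. We let $T\to\infty$ with everything else fixed, and "with high probability" refers to this limit.

A *stretch of type $(a,i)$* is a concatenation of $T/s_i$ independent random cells of $W_a$ at scale $s_i$. Take independent stretches $Z_{a,i}$ for $1\le a\le P$ and $1\le i\le M$, and put
$$V_a=Z_{a,1}Z_{a,2}\cdots Z_{a,M},\qquad w'=V_1V_2\cdots V_P,\qquad N=|w'|=PMT.$$

We compare $w'$ with $w$ by means of plans that record only lengths. A *sketch* is a plan whose sites carry strings $(a^\alpha,b^\beta)$ of window names, with $\alpha,\beta\le s_M$. Such a site at $A$ costs $f_A^{ab}(\alpha,\beta)$. There is no restriction on the size of a sketch.

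Let $\hat c_A(a^\alpha,b^\beta)$ be the least cost of an $A$-sketch spelling that pair, for arbitrary $\alpha,\beta\ge0$. Adding sites above the root shows that
$$\hat c_A(a^{\alpha+\alpha'},b^{\beta+\beta'})\le\hat c_A(a^\alpha,b^\beta)+\alpha'+\beta'. \tag{5}$$
Let $\hat d$ be the least cost of a closed sketch, rooted at the start symbol, that spells $1^{MT}2^{MT}\cdots P^{MT}$.

**Proposition 8.** *Let $Z$ and $Z'$ be stretches of types $(a,i)$ and $(b,j)$ that are either independent or the same stretch. Suppose $i$ and $j$ are stable for $\{a,b\}$. With high probability,*
$$\hat c_A(a^{|x|},b^{|y|})\le c_A(x,y)+O(\eta T)$$
*for all $A$ and all factors $x$ of $Z$ and $y$ of $Z'$. When the two stretches are the same, $x$ is required to end before $y$ begins.*

**Proof.** We assume $i\le j$, the other case being symmetric. Put $s=s_i$. Divide the stretches into cells of length $s$, and let $n\le2T/s$ be the total number of cells.

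The cells of $Z$ are called *fresh*. The cells of $Z'$ are fresh if $i=j$, and *old* otherwise. Fresh cells are independent of each other and of the old cells. Each old cell is distributed as a random cell of $W_b$, and the old cells fall into independent, identically distributed groups of $s_j/s$.

*Step 1: two likely events.* Call an ordered pair of cells *bad* if $D>\eta s$. Call a cell *poor* if it forms a bad pair, with probability greater than $\rho$, with an independent random cell of $W_a$ or of $W_b$, in one of the two orders. By Proposition 7(b) and Markov's inequality, each cell is poor with probability at most $4\rho$. With high probability both of the following hold.

(i) At most $5\rho n$ cells are poor.

(ii) There is no noncrossing matching of $\eta^2n$ or more bad pairs in which no cell is poor and each pair has a fresh cell.

Statement (i) is the law of large numbers. For (ii), note that there are at most $3^n$ noncrossing partial matchings on $n$ ordered points. Fix one in which each pair has a fresh cell, and condition on the old cells. Each pair is bad, with neither cell poor, with probability at most $\rho$, and these events are independent. So (ii) fails with probability at most $3^n\rho^{\eta^2n}=(3/4)^n$.

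Assume (i) and (ii), and let $A,x,y$ be given. By (5) we may trim $x$ and $y$ to whole cells, at a loss of $O(s)$. Apply Proposition 4(b) with cuts at all cell boundaries. We obtain an $A$-plan for $(x,y)$ of size $O(n)$ and cost at most $c_A(x,y)+O(n)$. Each string of each site lies inside one cell. Note that $n=O(\eta T)$, and that $s\le\eta T$ for large $T$.

*Step 2: sites that pair a fresh cell with itself.* Call a site *folded* if both its strings are nonempty and lie in the same fresh cell. Consider the folded sites that have no folded proper ancestor. Their subtrees are disjoint closed plans, and each spells a factor $z$ of a single cell.

Apply Proposition 3 to the whole plan, marking only its nonterminal leaf. This identifies $O(1)$ contexts that cover all but $O(1)$ nodes. The spine of each context contains at most one of the sites under consideration. So all but $O(1)$ of these sites lie in one of the contexts, off its spine.

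Take such a site, with label $B$. Let the top of its context have label $A'$. Suppose the site is to the left of the spine; the other case is symmetric. Then $A'\Rightarrow^*uBu'A'v$ in $G$ for some terminal strings $u,u',v$. By Proposition 3 these can be chosen of length $O(1)$. If the subtree of the site has cost $C$ and size $n'$, Proposition 4(a) gives
$$c_{A'}(z,\lambda)\le C+O(n').$$
Erase the strings in the subtree, and put a new site $(z,\lambda)$ directly above the top of the context. The context does not contain the nonterminal leaf, so $z$ stays on the same side of that leaf.

For each of the $O(1)$ remaining subtrees, erase its strings and put $z$ in a new site above the root, on the side where it was. This costs at most $s$.

The plan now has no folded sites. It has size $O(n)$ and cost at most $c_A(x,y)+O(\eta T)$. It spells a pair with the same lengths as before, and a side made of old cells is spelled exactly as before. Each string of a site is still a factor of the cell it came from, and these factors are disjoint. No site with two nonempty strings has been moved.

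*Step 3: comparison with mean costs.* Call a site *active* if it has a nonempty string from a fresh cell. Call a string *long* if its length is at least $\eta s$. Each cell supplies at most $1/\eta$ long strings. Two kinds of active sites are exceptional.

- Sites with a long string from a poor cell. By (i), there are at most $5\rho n/\eta\le5\eta n$ of them.
- Sites with two long strings from cells that are not poor and form a bad pair. The two cells are distinct, since the site is active and not folded. Pairs arising from sites of one tree do not cross. By (ii), a maximal matching among these pairs covers fewer than $2\eta^2n$ cells. Every such site has a long string from a covered cell, so there are at most $2\eta n$ of them.

At an exceptional site, $f-c\le2s$. At every other active site, $f-c\le3\eta s$, by the following three cases.

- If both strings are long, their cells do not form a bad pair.
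- If neither is long, then $f\le2\eta s$.
- If exactly one is long, its cell is not poor, and so belongs, in the required position, to some pair that is not bad. Hence $f-c\le\eta s$ when the other string is replaced by $\lambda$. Restoring that string changes $f-c$ by at most $2\eta s$.

Summing over the $O(n)$ sites gives
$$\sum_{\text{active}}f+\sum_{\text{other}}c\ \le\ c_A(x,y)+O(\eta T). \tag{6}$$

*Step 4: conclusion.* If $i=j$, every site with a nonempty string is active. Replacing terminals by window names gives a sketch, and (6) bounds its cost.

If $i<j$, take an independent stretch $\tilde Z$ of type $(a,j)$. By (3), uniformity and the law of large numbers, with high probability
$$\mathrm{ex}_{a,i}(\tilde Z)+\mathrm{ex}_{b,i}(Z')=O(T/g).$$
Let $\tilde x$ be the prefix of $\tilde Z$ of length $|x|$. Overwrite the strings on the left side of the plan, keeping their lengths, so that it spells $(\tilde x,y)$. Only active sites change.

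By Proposition 7(a) and (3), the new total cost of the active sites is at most $\sum_{\text{active}}f+O(T/g)$. Proposition 4(a) and (6) now give
$$c_A(\tilde x,y)\le c_A(x,y)+O(\eta T).$$
The result follows from the case of equal indices, applied to $\tilde Z$ and $Z'$. $\square$

**Proposition 9.** *With high probability, $\hat d\le\mathrm{ed}(w',L)+O(\eta N)$.*

**Proof.** The number of stretches does not depend on $T$. So we may assume the conclusion of Proposition 8 for all pairs of stretches to which it applies.

Apply Proposition 4(b) to $w'$, with cuts between the $V_a$. The plan has $O(P)$ sites and cost at most $\mathrm{ed}(w',L)+O(P)$. Consider one site, at $A$, with $x$ in $V_a$ and $y$ in $V_b$. An empty string may be assigned to the same window as the other string.

Delete from $x$ and $y$ everything in stretches whose index is unstable for $\{a,b\}$. By (4), this deletes $O(MT/g)$ terminals. Apply Proposition 4(b) to the remaining pair, with cuts between stretches. The resulting $A$-plan has $O(M)$ sites, and Proposition 8 applies to each of them. Substitute the sketches it provides for these sites, and restore the deleted lengths by (5). We obtain
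$$\hat c_A(a^{|x|},b^{|y|})\le c_A(x,y)+O(\eta MT).$$
Substituting these sketches for the $O(P)$ sites of the first plan proves the claim. $\square$

### 3.6 Optimality

We first scale the sketch down to the original windows.

**Proposition 10.** $\displaystyle\frac{\mathrm{ed}(W_1\cdots W_P,L)}{P\ell}\le\frac{\hat d}{N}+O(\eta)$.

**Proof.** Put $t=MT/\ell$, and take a sketch of cost $\hat d$. Assign window names to its empty strings, so that the names of all its strings are nondecreasing from left to right. This does not change the cost.

The *class* of a site is the triple $(A,a,b)$ formed by its label and the names of its two strings. Two classes cannot have $a<a'<b<b'$, because the sites lie in one tree. A noncrossing graph on $P$ ordered points has at most $3P$ edges, counting self-loops. So there are $O(P)$ classes.

Mark one site in each class and apply Proposition 3. This leaves a tree of size $O(P)$, in which the strings of the marked sites keep their order. Erase all strings.

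Suppose the sketch had $n$ sites of a given class with lengths $(\alpha,\beta)$. Allot $\lfloor n/t\rfloor$ copies of $(\alpha,\beta)$ to the marked site of that class. Do this for all classes and all $\alpha,\beta\le s_M$. The sum of the pairs allotted to a site gives the new lengths of its two strings.

The lengths with name $a$ add up to at most $\ell$. Fill the corresponding strings, from left to right, with consecutive factors of $W_a$. The resulting plan spells $W_1\cdots W_P$ with a suffix missing from each window. The missing terminals come from rounding, and there are $O(Ps_M^3)=O(\zeta P\ell)$ of them by (1).

Apply Proposition 6, with $i=M+1$, to each marked site and its allotted pairs. By (3), the plan costs at most
$$\hat d/t+\sum_a\mathrm{ex}_{a,M+1}(W_a)+O(\zeta P\ell)=\hat d/t+O(P\ell/g).$$
Proposition 4(a) completes the proof, since $N=tP\ell$. $\square$

Next we show that no sound FSA can keep away from $w'$.

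**Proposition 11.** *Let $R\supseteq K$ be regular. With high probability, $\mathrm{ed}(w',R)=O(\eta N)$. The implied constant does not depend on $R$.*

**Proof.** Fix a derivation tree in $G'$ of a string that contains $W_1,\dots,W_P$ as disjoint factors in order.

Fix $a$. By (4), some $i=O(g^3)$ is stable for $\{a\}$. A random cell of $W_a$ at scale $s_i$ avoids the first and last positions of $W_a$ with probability at least $1/2$. By Proposition 7(b), there is such a cell $X$, and a cell $Y$, with $D(X,Y)=O(s_i/h)$.

In the fixed tree, mark the terminal just before $X$ and the last terminal of $X$. Proposition 3 shows that $X$ is a concatenation of $O(1)$ single terminals and halves of contexts. So $X$ contains a half $u$ of length $\Omega(s_i)$.

Let $\nu_a$ be the top of its context. Let $H_a$ be the submonoid of halves, on the same side as $u$, of the loops at the label of $\nu_a$. For $c=c_{H_a}$ we have $c(u,\lambda)=0$, and hence
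$$f_c^{aa}(|u|,0)\le D(X,Y)=O(|u|/h).$$
For $j>i$, subadditivity gives $f_c^{aa}(s_j,0)=O(s_j/h)+s_i=O(s_j/h)$.

Delete the first $i$ stretches of $V_a$. In each later stretch, replace each of its independent cells by a nearest string of $H_a$. Since $H_a$ is a submonoid, the result is a string $u_a\in H_a$. By the law of large numbers, with high probability
$$\mathrm{ed}(V_a,u_a)=O(g^3T+MT/h)=O(\eta MT).$$

Now insert above each $\nu_a$, in the fixed tree, a loop that has $u_a$ as its half on the chosen side. The position at which $u_a$ is inserted lies strictly inside $W_a$. Hence $K$, and therefore $R$, contains a string $y_0u_1y_1\cdots u_Py_P$.

Suppose $R$ is accepted by an FSA with $q$ states. In an accepting path, replace each $y_j$ by the label of a shortest path between the same two states. This gives a string of $R$ within distance $O(\eta N)+(P+1)q$ of $w'$. The last term is at most $\eta N$ for large $T$. $\square$

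**Proof of Proposition 2.** Let $\gamma=\mathrm{err}(R,L)$. Since $L$ has a string of length at most $k$, we have $\mathrm{ed}(w,L)\le\max(|w|,k)$. So we may assume $\gamma\le1$ and $|w|\ge k$.

Construct the windows and the string $w'$ as above. For large $T$, some outcome satisfies both Proposition 9 and Proposition 11. For that outcome, choose $z\in R$ with $\mathrm{ed}(w',z)=O(\eta N)$. Then
$$\mathrm{ed}(w',L)\le\mathrm{ed}(w',z)+\gamma|z|\le(\gamma+O(\eta))N.$$
Propositions 9 and 10 give $\mathrm{ed}(W_1\cdots W_P,L)\le(\gamma+O(\eta))P\ell$. By (2),
$$\mathrm{ed}(w,L)\le(\gamma+O(\eta))|w|+k.$$
The implied constant is computable from $m$. So we can compute an $\eta$ for which the term $O(\eta)$ is at most $\varepsilon$, and then compute $k$ by Proposition 5. $\square$

## 4 Consequences and Example

### 4.1 Grammars of Regular Languages

If $L$ is regular, then $\mathrm{opt}(L)=0$. Taking $K=L$ in Proposition 1 gives the following.

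**Proposition 12.** *There is an algorithm that maps every CFG $G$ and rational $\varepsilon>0$ to a sound FSA with this property: if $L(G)$ is regular, then every accepted string $w$ is within $\varepsilon|w|$ edits of a sentence of $G$.*

Up to renaming there are finitely many grammars for each $m$. The number of states is therefore bounded by a computable function of $m$ and $\varepsilon$. So the nonrecursive size gap of Meyer and Fischer [13] between CFGs and FSAs becomes recursive at every positive error rate.

An example shows how this is compatible with undecidability. Let $I$ be the context-free language of strings that do not encode a halting computation of a given deterministic Turing machine on empty input. Let $L=(I\#)^*$, where $\#$ is a new terminal. At most one string $v$ is missing from $I$, so $L$ is regular. An exact FSA would reveal whether the machine halts. However, one edit repairs each occurrence of $v$ between separators. A filter with error $\varepsilon$ can thus ignore $v$ when $|v|\ge1/\varepsilon$. Proposition 12 shows that in every grammar of a regular language, the part that cannot be computed is similarly cheap to ignore.

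The version with two grammars says more. If any regular language lies between $K$ and $L$, then $\mathrm{err}(R_\varepsilon,L)\le\varepsilon$. Whether such a regular language exists is undecidable, even for visibly pushdown languages [11].

### 4.2 Unfolding and Flattening

Pereira and Wright unfold the LR(0) recognizer of $G$ along a *stack congruence*. This is an equivalence relation on the stacks possible at each state that is preserved by pushing. The unfolded states are pairs of an LR(0) state and a class of stacks.

They then *flatten* the unfolded recognizer. Its terminal transitions are kept. Whenever an unfolded state $p$ contains $A\to\cdot\,\alpha$, an empty transition is added from the state reached from $p$ on $\alpha$ to the state reached from $p$ on $A$. The result is sound for every stack congruence [18, Proposition 2]. We show that this scheme loses nothing, provided the congruence is chosen well.

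**Proposition 13.** *From any CFG $G$ and rational $\varepsilon>0$, one can compute a stack congruence of finite index whose flattened recognizer has error at most $\mathrm{opt}(L(G))+\varepsilon$.*

**Proof.** Take a complete deterministic automaton for $R_\varepsilon$, with $K=L=L(G)$. For a stack $\pi$ with symbols $X_1\cdots X_n$, let $Q(\pi)$ be the set of states it reaches on the terminal strings derived from $X_1\cdots X_n$.

Declare two stacks at the same LR(0) state equivalent if they have the same set $Q$. The set obtained after pushing $X$ is determined by $Q$ and $X$, and can be computed by CFG emptiness tests. So this is a computable stack congruence of finite index.

We claim that if the flattened recognizer reaches the class of $\pi$ on input $u$, then the state of the deterministic automaton after $u$ lies in $Q(\pi)$. This holds initially and is preserved by terminal transitions. It is preserved by the empty transition for a rule $A\to\alpha$, because every string derived from $\alpha$ is derived from $A$.

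The only stack at the final LR(0) state consists of the start symbol. Its set $Q$ contains only accepting states, since $L(G)\subseteq R_\varepsilon$. So the flattened recognizer accepts a language between $L(G)$ and $R_\varepsilon$. $\square$

### 4.3 Grammars with No Good Approximation

A single string is always enough to show that all finite-state filters for a grammar are inaccurate.

**Proposition 14.** *Let $K=L$ be context-free and let $\gamma\ge0$ be rational. Then $\mathrm{opt}(L)>\gamma$ if and only if, for some rational $\varepsilon>0$, some $w\in R_\varepsilon$ has $\mathrm{ed}(w,L)>(\gamma+\varepsilon)|w|$. In particular, the condition $\mathrm{opt}(L)>\gamma$ is semidecidable.*

**Proof.** If such a string exists, then $\gamma+\varepsilon<\mathrm{err}(R_\varepsilon,L)\le\mathrm{opt}(L)+\varepsilon$. Conversely, choose $\varepsilon$ with $\gamma+\varepsilon<\mathrm{opt}(L)$. Since $R_\varepsilon$ is sound, its error exceeds $\gamma+\varepsilon$. Finally, $\mathrm{ed}(w,L)$ is computable [1]. $\square$

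## 5 Informal Analysis

It is easy to see that block closures eventually compete with any fixed automaton. If $R\supseteq K$ has $q$ states, shortening the gaps between blocks puts each $w\in K_k$ within $(|w|/k+1)q+k$ edits of $R$. This gives no algorithm, because $q$ is unknown. The content of Proposition 2 is that $k$ need not depend on $q$.

The obvious way to remove that dependence would be to enlarge $w$ by repeating each window many times. The difficulty is that a parser can then shift two periodic stretches against each other at negligible cost, and exploit their best relative phase throughout. The enlarged string may be much easier to repair than $w$. Independent resampling removes such coincidences.

Resampling is harmless only at a scale where costs concentrate, and that scale depends on the pair of windows being matched. The parser chooses the pairs after seeing the string, so it might defeat any single scale. This is why each window is resampled at $M$ scales. Whichever pairs the parser chooses, almost all of those scales are stable.

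The price is the recursion in Proposition 5, which gives a block length of Ackermann type. The result therefore settles what can be computed, and is not a practical compiler. We do not know whether such growth is necessary.

## 6 Related Work and Conclusions

Many approximation methods followed that of Pereira and Wright, including those of Grimley Evans [9], Johnson [10], and Mohri and Nederhof [14]. Nederhof [15] compares a number of them experimentally. Their exactness guarantees concern restricted classes of grammars or bounded depths of embedding. For deterministic pushdown automata, regularity is decidable and an exact FSA can be computed when one exists [20, 22]. Sin'ya [19] studies approximation by regular languages with respect to density. We know of no earlier method that is guaranteed, for every CFG, to come near the least error rate of any sound FSA.

Edit distance per symbol is an established way to compare languages. Benedikt, Puppis and Riveros [3] compute its asymptotic worst case between regular languages. Fisman and Meirom [8] study a related distance, with algorithms for regular and bounded context-free languages. Chatterjee, Henzinger, Ibsen-Jensen and Otop [5] show that unnormalized threshold problems are undecidable when the target is context-free.

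The closest positive result for general CFGs that we know is the approximate equivalence test of Fischer, Magniez and de Rougemont [7], which also uses block statistics. Their distance allows whole factors to be moved at unit cost. It therefore ignores the large-scale order and nesting that our proof has to preserve.

Several of our tools are adapted from earlier work. The excision of loops goes back to the proof of Parikh's theorem [16]. Proposition 5 is an iterated energy argument of the kind used in regularity lemmas; see [2] for such a lemma for words. Subadditivity of expected alignment scores was used by Chvátal and Sankoff [12]. Widely separated scales are used to control alignments by Bukh and Ma [4]. The congruence in Proposition 13 is a subset construction applied to stacks. The approximation scheme it plugs into first appeared in [17].

In summary, the ideal proposed by Pereira and Wright can be met up to any positive word error rate, within their own construction. For grammars of nonregular languages, the same algorithm comes arbitrarily close to the best that finite automata allow.

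Two questions remain open. The first is whether an elementary block length suffices. The second concerns the value of the optimum. We compute a nearly optimal automaton, and we can approximate $\mathrm{opt}(L)$ from below, but we have not shown that it can be approximated from above.
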